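# CONCEPT ENVELOPES IN SUPERPOSITION: AN EXACT LAW OF CONCEPT RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task label points to a few directions of an embedding, and covariance separation can extend them to the whole subspace of task-related concepts. This guarantee assumes that all other concepts are stored orthogonally. We determine exactly what can be learned when $K$ concepts instead share $d$ dimensions in superposition. For a Gaussian dictionary, conditionally Gaussian concepts with an arbitrary bounded covariance spectrum, and $n$ labeled samples with $\lim d/n<1$, we compute the limiting concept omission of the best $u$-dimensional subspace. The lower bound holds for every estimator. Under squared loss and full superposition, the population Concept Envelope attains it for every positive penalty when $1\ll u\ll d$. An explicit estimator attains the same value with one dimension per concept. Exact recovery, however, is lost. Even with infinite data, vanishing omission requires $(1-o(1))d$ dimensions, and under heavy superposition a concept $j$ correlation steps from the label has retention of order $(d/K)^j$. The proof moves the concept directions at random while leaving the observed moments unchanged.

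## 1 INTRODUCTION

Frozen embeddings carry many concepts, and a downstream response involves only a few of them. A predictor may need just one mixture of these few, so accurate prediction can leave them unidentified. The Concept Envelope model (Anonymous, 2026) addresses this by penalizing covariance between a retained subspace and its complement. Its Proposition 2 shows that, in the population, the penalty selects exactly the subspace of the $s$ task-related concepts. The proof requires the rest of the embedding to be orthogonal to that subspace.

In the usual account of linear representations, orthogonality is only approximate. A model stores more concepts than it has dimensions, along nearly orthogonal directions (Elhage et al., 2022). Each overlap is small, but their combined effect on the covariance is not. The soft penalty was designed for approximate geometry. It has remained open what the penalty recovers there, and whether another method could recover more.

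We answer both questions from one observation: **within a narrow band of the covariance spectrum, a $q$-dimensional response reveals only $q$ directions.** The remainder of a concept can be rotated at random inside each band. This leaves the distribution of the data unchanged and changes the prior log-density of the dictionary by only a small multiple of $d$. No estimator can locate that remainder, while an envelope retains everything else.

**Our contributions.** First, we prove an exact law for the smallest achievable concept omission, as a function of the number of concepts, the sample size, and the retained dimension (Theorem 1). Second, we prove the underlying impossibility result for arbitrary concept covariances, with no block structure, spectral gap, or signal threshold (Theorem 2). Third, we show that covariance separation attains the limit, and we construct an $s$-dimensional estimator that does too (Theorem 3). Fourth, we show that the cost of preserving concepts grows from $s-q$ extra dimensions to almost all $d$, and we find the rate at which retention decays with distance from the label (Proposition 2).

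**Relation to prior work.** Envelopes are due to Cook et al. (2010), and Cook et al. (2013) relate them to the Krylov spaces of partial least squares. Existing high-dimensional analyses bound the error of particular estimators (Cook & Forzani, 2019; Castelli, 2026) or attain the best prediction risk among spectral filters (Lu et al., 2026). Our lower bound covers all estimators and concerns concept recovery. Garg et al. (2026) bound how many superposed features can be read out linearly, whereas we ask whether their directions can be learned. Tang et al. (2026) identify a concept subspace from the first moments of many tasks. Here a single task is observed.

On the statistical side, exact Bayes risks are known for low-rank signals in Wigner noise (Lelarge & Miolane, 2019). For noise with a general spectrum there are replica predictions (Barbier et al., 2022; Pourkamali & Macris, 2023; Chen et al., 2026). The closest rigorous result we know is that of Dudeja et al. (2024), who allow side information in a rank-one model and prove optimality within a class of iterative algorithms. The overlap kernel $|1+tm|^{-2}$ used below appears there and goes back to Ledoit & Péché (2011). We show that it governs every estimator in the dictionary model. The proof borrows two classical ideas: spectral slicing from the Weyl–von Neumann theorem (Kato, 1995, Chapter X), and low-cost deformations from Mermin–Wagner arguments (Pfister, 1981).

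## 2 CONCEPT ENVELOPE IN SUPERPOSITION

**Geometric motivation.** Let the unknown dictionary $A\in\mathbb R^{d\times K}$ have independent $N(0,1/d)$ entries. Its first $s$ columns $A_\star$ are the task-related directions, and $P_\star$ projects onto their span. The response $Y\in\mathbb R^q$ has any fixed law with mean zero and identity covariance, such as a standardized class indicator. Consider

$$X=AC=A_\star C_\star+A_RC_R,\qquad C_\star=WY+\Omega_\star^{1/2}Z_\star,\qquad C_R=\Omega_R^{1/2}Z_R. \tag{1}$$

Here $Z_\star,Z_R$ are standard Gaussian, and $A,Y,Z_\star,Z_R$ are independent. The covariance $\Omega=\Omega_\star\oplus\Omega_R$ may be singular. We let $K/d\to\phi$ and $d/n\to\gamma\in[0,1)$, and write $H$ for the limiting spectral law of $\Omega_R$.

Distinct columns of $A$ have inner products of order $d^{-1/2}$. Together they produce interference of size

$$\sigma^2=\lim d^{-1}\|\Omega_R\|_F^2=\phi\int t^2\,dH(t),$$

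which does not vanish as $d$ grows.

**Subspace estimators.** An *estimator* is an orthogonal projector $\widehat P$ computed from $n$ pairs $(X_i,Y_i)$ that are independent given $A$. It may be randomized and may use every parameter except $A$. We allow $n=\infty$, meaning that the law of $(X,Y)$ given $A$ is observed. Following Anonymous (2026), we measure omission and retention by

$$D(\widehat P;P_\star)=\frac1s\|(I-\widehat P)P_\star\|_F^2,\qquad \operatorname{Ret}(\widehat P,v)=\frac{\|\widehat PA_\star v\|^2}{\|A_\star v\|^2}.$$

Retention refers here to the true concept direction, not to a fitted probe.

**Envelope objective.** Let $\widehat M\in\mathbb R^{d\times q}$ be the least-squares slope of $X$ on $Y$, and let $\widehat\Sigma$ be the residual covariance with divisor $n$. The second moment of $X$ is $\widehat\Sigma_X=\widehat\Sigma+\widehat M\widehat\Sigma_Y\widehat M^\top$. Under squared loss, the Concept Envelope minimizes

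$$\inf_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\|Y_i-f(PX_i)\|^2+\lambda\|P\widehat\Sigma_X(I-P)\|_F^2 \tag{2}$$

over rank-$u$ projectors. When $n=\infty$, averages are expectations. We do not center, since the means are zero. Centering changes none of the limits below.

**Limiting quantities.** For $z$ in the upper half-plane $\mathbb C^+$, the system

$$1+zm=\phi\int\frac{t\theta m}{1+t\theta m}\,dH(t),\qquad \theta=1-\gamma(1+zm) \tag{3}$$

has exactly one solution with $m,\theta m\in\mathbb C^+$ (Lemma 2). The function $m(z)=\int(x-z)^{-1}d\mu(x)$ is the Stieltjes transform of the limiting spectral law $\mu$ of $\widehat\Sigma$. It extends continuously to $x>0$. On the *bulk* $\mathcal B=\{x>0:\operatorname{Im}m(x)>0\}$, define the $s\times s$ matrices

$$\mathsf Q(x)=(I+\gamma x|m|^2\Omega_\star)\,|I+\theta m\Omega_\star|^{-2},$$

$$\Delta(x)=\mathsf Q-\mathsf QW\Big(W^\top\mathsf QW+\frac{\gamma x}{|\theta|^2}I_q\Big)^{-1}W^\top\mathsf Q. \tag{4}$$

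The matrix $\mathsf Q(x)$ describes the energy of the concept directions at eigenvalue $x$. The matrix $\Delta(x)$ is the part that the response does not locate. Put $\delta=s^{-1}\operatorname{tr}\Delta$ and

$$\mathsf R=I_s-\int_{\mathcal B}\Delta\,d\mu,\qquad \mathsf D(\alpha)=\min_{E\subset\mathcal B,\ \mu(E)\le\alpha}\ \int_{\mathcal B\setminus E}\delta\,d\mu. \tag{5}$$

## 3 A TWO-CONCEPT EXAMPLE

Theorem 1 will show that $v^\top\mathsf Rv$ is the best retention achievable with $o(d)$ dimensions. The smallest nontrivial case has a closed form.

**Proposition 1 (Two concepts).** *Let $s=2$, $q=1$, $\gamma=0$, and $\Omega_R=I$. Suppose $W$ is a nonzero multiple of $e_1$, $(\Omega_\star)_{22}=1$, and $(\Omega_\star)_{12}=\rho\ne0$. Then $e_1^\top\mathsf Re_1=1$ and*

$$e_2^\top\mathsf Re_2=\frac{\rho^2}{\rho^2+\phi}.$$

With an orthogonal dictionary, any $\rho\neq0$ gives full recovery. With $\rho=0.8$ and $K=4d$, no method using $o(d)$ dimensions retains more than about 14% of the second concept. This holds with infinite data and however large $\|W\|$ is.

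## 4 THEORETICAL ANALYSIS

We state the limit first, then give estimators that attain it, and then draw its consequences for concept preservation. Appendix A.1 lists the conditions.

### 4.1 Statistical Limit under Superposition

**Theorem 1 (Retention law).** *Assume Conditions 1–3. Let $s\le u\le d$ and $u/d\to\alpha\in[0,1]$.*

*(a) Every estimator of rank at most $u$ satisfies*

$$D(\widehat P;P_\star)\ge\mathsf D(\alpha)-o_p(1).$$

*If $\alpha=0$, it also satisfies $\operatorname{Ret}(\widehat P,v)\le v^\top\mathsf Rv+o_p(1)$ for every unit $v\in\mathbb R^s$.*

*(b) Some estimator of rank at most $u$ attains the first bound. If $\alpha=0$, a single estimator attains all the bounds.*

Part (a) comes from a statement about arbitrary second moments.

**Theorem 2 (What second moments reveal).** *Let $T\in\mathbb R^{K\times K}$, $U\in\mathbb R^{K\times q}$ and $v\in\mathbb R^K$ satisfy Condition 5 with $F=[v,U]$, and suppose $\lim U^\top U\succ0$. Put $\Sigma=ATA^\top$ and $M=AU$. Let $m$ and $\mathcal B$ refer to the limiting spectral law of $\Sigma$, and define*

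$$\delta_v(x)=\min_{c\in\mathbb R^q}\ \lim_{d\to\infty}\big\|(I+m(x)T)^{-1}(v-Uc)\big\|^2,\qquad x\in\mathcal B.$$

*Let $J\subset\mathcal B$ be a finite union of compact intervals. Every measurable choice of orthogonal projectors $P=P(\Sigma,M)$, of any rank, satisfies*

$$\|(I-P)Av\|^2\ \ge\ \frac1d\operatorname{tr}\big\{(I-P)\,(\delta_v\mathbf 1_J)(\Sigma)\big\}-o_p(1).$$

Thus every projector loses at least as much as it would if $Av$ contained independent noise with covariance $(\delta_v\mathbf 1_J)(\Sigma)/d$.

Theorem 2 assumes nothing about the distribution of concept values. It therefore limits every method based on population second moments, even when the concepts are sparse. Theorem 1(a) also applies to Gaussian concepts with a nonlinear response $h(B^\top C_\star)+\varepsilon$: take $Y$ to be the standardized index $B^\top C_\star$, from which that response can be simulated.

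### 4.2 Estimators That Attain the Limit

Besides (2), we consider an estimator that needs only $s$ and an order $L$. It corrects the sample moments for interference, in the spirit of Kong & Valiant (2018).

Put $\widehat m(z)=d^{-1}\operatorname{tr}(\widehat\Sigma-z)^{-1}$ and $\widehat\theta=1-(d/n)(1+z\widehat m)$. Expand at $z=\infty$:

$$\frac{\widehat m}{1+t\widehat\theta\widehat m}=-\sum_{j\ge0}\frac{\widehat p_j(t)}{z^{j+1}},\qquad \frac1{\widehat\theta}-1=-\sum_{j\ge0}\frac{\widehat\pi_j}{z^{j+1}}. \tag{6}$$

Each $\widehat p_j$ is monic of degree $j$. Hence the rule $\widehat{\mathcal W}[\widehat p_j]=\widehat M^\top\widehat\Sigma^j\widehat M-\widehat\pi_jI_q$ defines a linear map on polynomials. Form

$$\mathbf M=[\widehat M,\widehat\Sigma\widehat M,\dots,\widehat\Sigma^{L-1}\widehat M],\qquad \mathbf G=\big(\widehat{\mathcal W}[t^l\widehat p_j]\big)_{0\le j<L,\ 0\le l<s}.$$

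Let $\widehat P_L$ project onto the top $s$ left singular vectors of $\mathbf M(\mathbf M^\top\mathbf M)^{-1}\mathbf G$.

**Theorem 3 (Optimal estimators).** *Assume Conditions 1–3.*

*(a) Assume also Condition 4. Fix $\lambda>0$, and let $u\to\infty$ with $u=o(d)$. Let $\mathcal F$ be the linear maps or, if $n=\infty$, all measurable maps. Every $\widehat P$ that minimizes (2) up to $o_p(1)$ satisfies*

$$\operatorname{Ret}(\widehat P,v)\ge v^\top\mathsf Rv-o_p(1)\quad\text{for all unit }v.$$

*(b) For every $\epsilon>0$ and every sufficiently large fixed $L$, the rank-$s$ estimator satisfies*

$$\operatorname{Ret}(\widehat P_L,v)\ge v^\top\mathsf Rv-\epsilon-o_p(1)\quad\text{for all unit }v.$$

With Theorem 1(a), this shows that covariance separation is optimal for all task-related concepts simultaneously. At $\lambda=0$, by contrast, the objective leaves $u-q$ of the retained directions arbitrary.

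### 4.3 Gap Between Prediction and Preservation

Let $\Pi_{\ge j}$ project onto the orthogonal complement of $\operatorname{span}(W,\Omega_\star W,\dots,\Omega_\star^{j-1}W)$ in $\mathbb R^s$. Its range consists of the concepts at least $j$ correlation steps from the response. Let $P_W$ project onto $\operatorname{span}(W)$, and let $\tau$ bound $\|\Omega\|$.

**Proposition 2 (Dimension and depth).** *Assume Conditions 1–3.*

*(a) If $q<s$, then $\mathsf D(\alpha)>0$ for every $\alpha<\mu(\mathcal B)$. Under Condition 4, an estimator with $D(\widehat P;P_\star)=o_p(1)$ therefore needs $u=(1-o(1))d$, even when $n=\infty$.*

*(b) If $\gamma=0$, then $\mathsf D(0)=O(\phi)$ as $\phi\to0$ with the other parameters fixed.*

*(c) If $\gamma=0$ and $\sigma\ge3\tau$, then for every $s$ and $j$,*

$$\operatorname{tr}(\Pi_{\ge j}\mathsf R)\le36\,q\,(j+1)^2\Big(\frac{\tau}{\sigma-\tau}\Big)^{2j}.$$

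*For a unit vector $v=\Pi_{\ge j}v$, as $\phi\to\infty$ with the other parameters fixed,*

$$v^\top\mathsf Rv=\sigma^{-2j}\big\{\|P_W\Omega_\star^jv\|^2+O(\sigma^{-1})\big\}.$$

Part (b) recovers the orthogonal theory as the limit $K/d\to0$. The bound in part (c) applies to the *total* retention of distant concepts, however many there are. For example, suppose $\Omega_R=I$, the response loads on one end of a chain of concepts, and only neighbors covary, with covariance $\rho$. Then the concept $j$ steps along the chain has retention asymptotic to $(\rho^2d/K)^j$.

## 5 DISCUSSION

Covariance separation remains optimal in superposition, but the optimum can be far from full recovery. Small pairwise angles between concepts do not ensure a good result. What matters is the covariance among task-related concepts relative to the total interference $\sigma$. Partial retention therefore need not indicate poor tuning or too few labels. A method that exceeds the population law must use more than second moments, such as sparse activations, interventions, or concept labels.

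The results have limits. They are asymptotic, with fixed $s$, a Gaussian dictionary, and $\lim d/n<1$. Theorem 3(a) concerns near-global minimizers with growing $u$. It does not analyze gradient descent, or a neural predictor trained on a finite sample. We report no experiments, so how closely pretrained embeddings follow the law remains untested.

## A PROOFS

Limits of random quantities are in probability. For matrices, $\|\cdot\|$ is the operator norm.

### A.1 Conditions

**Condition 1 (Scaling).** *$K/d\to\phi\in(0,\infty)$ and $d/n\to\gamma\in[0,1)$. The quantities $s,q,W,\Omega_\star$ and the law of $Y$ are fixed, and $W$ has rank $q$.*

**Condition 2 (Interference).** *$\|\Omega\|\le\tau$, and the empirical spectral law of $\Omega_R$ converges to a law $H$ other than the point mass at zero.*

**Condition 3 (Task-related concepts).** *The matrix $\mathbf W=[W,\Omega_\star W,\dots,\Omega_\star^{s-1}W]$ has rank $s$.*

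**Condition 4 (Full superposition).** *$\phi>1$ and $\liminf\lambda_{\min}(\Omega_R)>0$.*

**Condition 5 (General moments).** *$K/d\to\phi\in(0,\infty)$. The matrices $T\succeq0$ and $F$ are deterministic, and $F$ has a fixed number of columns. The norm $\|T\|$ is bounded, and the spectral law of $T$ converges to a law $H_T$ other than the point mass at zero. For a finite matrix-valued measure $\nu$, we have $F^\top f(T)F\to\int f\,d\nu$ for all continuous $f$.*

Condition 3 is the rank condition in Proposition 2 of Anonymous (2026), with $\Sigma_C=\Omega_\star+WW^\top$ and $B=\Sigma_C^{-1}W$. The convergence in Condition 5 always holds along a subsequence when $T$ and $F$ are bounded.

### A.2 Spectral Preliminaries

We use three standard facts.

**(F1)** (Silverstein & Bai, 1995; Silverstein & Choi, 1995.) Under Condition 5, the spectral law of $\Sigma=ATA^\top$ converges to a law $\mu$. Its Stieltjes transform is the unique $m\in\mathbb C^+$ with

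$$1+zm=\phi\int\frac{tm}{1+tm}\,dH_T(t). \tag{7}$$

The function $m$ extends continuously to $x>0$, and this boundary function is analytic on $\mathcal B$. On $(0,\infty)$, $\mu$ has density $\mu'=\operatorname{Im}m/\pi$.

**(F2)** If the Stieltjes transform of a finite measure extends continuously to an open subset of $\mathbb R$, then the measure has a density there, equal to $1/\pi$ times the imaginary part.

**(F3)** (Boucheron et al., 2013; Davidson & Szarek, 2001.) For standard Gaussian $\xi$, $\operatorname{Var}\psi(\xi)\le\mathbb E\|\nabla\psi(\xi)\|^2$. If $\psi$ is $a$-Lipschitz, each tail of $\psi-\mathbb E\psi$ at $t$ is at most $e^{-t^2/(2a^2)}$. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.

In particular, $\|A\|$ has bounded moments, and the spectrum of $\Sigma$ lies in a fixed interval $[0,\bar x]$ with probability tending to one.

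Write $B_1\simeq B_2$ if $\mathbb E|a^\top(B_1-B_2)b|\to0$ uniformly over deterministic unit vectors $a,b$. Put $N=AA^\top$. The first relation below is well known; see Knowles & Yin (2017) for much stronger forms.

**Lemma 1 (Resolvents).** *Assume Condition 5. Fix $z,\bar z'\in\mathbb C^+$, and put $G=(\Sigma-z)^{-1}$, $G'=(\Sigma-z')^{-1}$, $m=m(z)$ and $m'=m(z')$. Then*

$$A^\top GA\simeq m(I+mT)^{-1},\qquad d^{-1}\operatorname{tr}(NG)\to\chi:=m(\phi-1-zm), \tag{8}$$

$$A^\top GNG'A\simeq(\phi-1-zm-z'm')\,A^\top GG'A. \tag{9}$$

*Proof.* By rotation invariance, take $T=\operatorname{diag}(t_k)$. The gradient in $A$ of each bilinear form is bounded by a polynomial in $\|A\|$, so its variance is $O(1/d)$ by (F3). Changing the signs of columns of $A$ shows that the expected matrices are diagonal. The entries are uniformly integrable, so it suffices to find the diagonal entries in probability, uniformly in $k$.

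Let $a_k$ be column $k$, and let $G_k,G_k',N_k$ be formed without it. Then $Ga_k=G_ka_k/(1+t_ka_k^\top G_ka_k)$. A quadratic form in $a_k$ with an independent bounded matrix concentrates at the normalized trace. Restoring the column changes that trace by $O_p(1/d)$. Therefore

$$a_k^\top Ga_k=\frac{m}{1+t_km}+o_p(1).$$

Summing over $k$ gives $d^{-1}\operatorname{tr}(NG)\to\phi\int m(1+tm)^{-1}dH_T$, which equals $\chi$ by (7).

Next, write $N=N_k+a_ka_k^\top$ and use $GG'=(G-G')/(z-z')$. With $\chi'=\chi(z')$,

$$a_k^\top GNG'a_k=\frac{(\chi-\chi')/(z-z')+mm'}{(1+t_km)(1+t_km')}+o_p(1),$$

$$a_k^\top GG'a_k=\frac{(m-m')/(z-z')}{(1+t_km)(1+t_km')}+o_p(1).$$

Finally, $\chi-\chi'+(z-z')mm'=(m-m')(\phi-1-zm-z'm')$. □

By (8), the matrix-valued measure $f\mapsto(AF)^\top f(\Sigma)AF$ converges weakly to the measure $\Lambda$ with Stieltjes transform $\int m(1+tm)^{-1}d\nu(t)$. This transform extends continuously to $\mathcal B$. By (F2),

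$$d\Lambda=\mathsf L\,d\mu\ \text{ on }\mathcal B,\qquad \mathsf L(x)=\int\frac{d\nu(t)}{|1+tm(x)|^2}. \tag{10}$$

### A.3 Proof of Theorem 1

Let $V=(I_s,0)^\top\in\mathbb R^{K\times s}$, so that $A_\star=AV$. Let $\mathbf Y\in\mathbb R^{q\times n}$ collect the responses. Since $\mathbf Y\mathbf Y^\top/n\to I$, we may assume it has rank $q$. Regressing the concept vectors on $\mathbf Y$ gives $\widehat M=AU$ and $\widehat\Sigma=ATA^\top$, where

$$U=VW+\Omega^{1/2}\Xi(\mathbf Y\mathbf Y^\top)^{-1/2},\qquad T=n^{-1}\Omega^{1/2}ZZ^\top\Omega^{1/2}. \tag{11}$$

Here $\Xi\in\mathbb R^{K\times q}$ and $Z\in\mathbb R^{K\times(n-q)}$ are standard Gaussian, and $A,\mathbf Y,\Xi,Z$ are independent. For $n=\infty$, put $U=VW$ and $T=\Omega$.

*Proof of (a).* The sample is a function of $\mathbf Y$, $\widehat M$ and $A\Omega^{1/2}Z$. Replacing $Z$ by $ZQ$, for an independent Haar orthogonal $Q$, does not change the joint law. Given all other variables, $A\Omega^{1/2}ZQ$ has the law of $[(n\widehat\Sigma)^{1/2},0]Q$. We may therefore treat $\widehat P$ as a function of $(\widehat\Sigma,\widehat M)$ and of variables that, jointly with $(T,U)$, are independent of $A$. For $n=\infty$ this is immediate.

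Condition on those variables and on $(T,U)$. By Lemma 2, every subsequence has a further subsequence on which Condition 5 holds almost surely. Also $\lim U^\top U\succeq W^\top W\succ0$. By (10) and Lemma 2, $\delta_{Vv}=v^\top\Delta v$. Theorem 2 and dominated convergence give

$$\|(I-\widehat P)A_\star v\|^2\ge d^{-1}\operatorname{tr}\big\{(I-\widehat P)\,(v^\top\Delta v\,\mathbf 1_J)(\widehat\Sigma)\big\}-o_p(1). \tag{12}$$

If $u=o(d)$, the right side tends to $\int_Jv^\top\Delta v\,d\mu$. Letting $J$ increase to $\mathcal B$ and using $A_\star^\top A_\star\to I$ proves the retention bound.

For general $\alpha$, average (12) over an orthonormal basis, and replace $\delta$ by $\min(\delta,b)$ for some $b\ge0$. This gives

$$D(\widehat P;P_\star)\ge\int_J\min(\delta,b)\,d\mu-b\alpha-o_p(1).$$

Let $J$ increase to $\mathcal B$. If $0<\alpha<\mu(\mathcal B)$, take $b$ to be an upper $\alpha$-quantile of $\delta$. Since $\mu$ has no atoms in $\mathcal B$, the bound then equals $\mathsf D(\alpha)$. For $\alpha=0$, let $b\to\infty$. For $\alpha\ge\mu(\mathcal B)$, there is nothing to prove. □

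*Proof of (b).* For $\alpha=0$, use Theorem 3(b), whose proof needs only Lemmas 2 and 3, and let $L$ grow slowly.

For $\alpha>0$, choose a finite union $E\subset\mathcal B$ of compact intervals with $\mu(E)<\alpha$ and $\int_{\mathcal B\setminus E}\delta\,d\mu\le\mathsf D(\alpha)+\epsilon$. Project onto the sum of the ranges of $\mathbf 1_E(\widehat\Sigma)$ and $\mathbf M$. With probability tending to one the rank is at most $u$; otherwise output zero. By Lemma 3, the omission is at most $\mathsf D(\alpha)+2\epsilon+o_p(1)$ for large $L$. Let $\epsilon\to0$ slowly. □

**Lemma 2 (Sample moments).** *Under Conditions 1 and 2, $T$ and $F=[V,U]$ satisfy Condition 5 in probability, and $m$ is the unique solution of (3). Let $P_t$ be the eigenprojectors of $\Omega_\star$. Then*

$$\binom{v}{-c}^{\!\top}\Lambda\binom{v}{-c}=\sum_t\|P_t(v-Wc)\|^2\,k_t+\|c\|^2\,\varpi, \tag{13}$$

*where the positive measures $k_t$ and $\varpi$ have Stieltjes transforms $m/(1+t\theta m)$ and $1/\theta-1$. On $\mathcal B$, the $\mu$-density of (13) is*

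$$(v-Wc)^\top\mathsf Q\,(v-Wc)+\gamma x|\theta|^{-2}\|c\|^2,$$

*whose minimum over $c$ is $v^\top\Delta v$. Outside $\mathcal B$, the measures $k_t$ and $\varpi$ are carried by pairwise disjoint sets.*

*Proof.* If $\gamma=0$, then $\|T-\Omega\|+\|U-VW\|\to0$ by (F3). In this case (3) and (13) hold with $\theta=1$.

Let $\gamma>0$. Apply (F1) and (8) to the dictionary $Z^\top/\sqrt{n-q}$ and the matrix $\Omega$. For $\zeta\in\mathbb C^+$, they give a unique $\widetilde m\in\mathbb C^+$ with

$$1+\zeta\widetilde m=\gamma\phi\int\frac{t\widetilde m}{1+t\widetilde m}\,dH,\qquad (I-T/\zeta)^{-1}\simeq(I+\widetilde m\Omega)^{-1}. \tag{14}$$

The second relation follows by multiplying (8) on both sides by $\Omega^{1/2}$ and subtracting from $I$. Its normalized trace identifies $H_T$.

Since $\Xi$ is independent of $T$, the cross terms from (11) vanish, and

$$F^\top(I-T/\zeta)^{-1}F\to[I,W]^\top(I+\widetilde m\Omega_\star)^{-1}[I,W]+\frac{1+\zeta\widetilde m}{\widetilde m}\,(0\oplus I_q). \tag{15}$$

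Together with (F3), this verifies Condition 5.

Now take $\zeta=-1/m(z)$. Equation (7) and the trace of (14) give $1+\zeta\widetilde m=\gamma(1+zm)$. Hence $\widetilde m=\theta m$, and (3) follows. Conversely, any solution of (3) with $m,\theta m\in\mathbb C^+$ makes $\theta m$ solve (14) at $\zeta=-1/m$. It then makes $m$ solve (7), so the solution is unique. Multiplying (15) by $m$ proves (13). Taking $v=Wc$ shows that $\varpi$ is positive.

On $\mathcal B$, the transform of $\Lambda$ is locally bounded and $m\ne0$. Thus $\theta$ and $1+t\theta m$ do not vanish there. For $x>0$ we have $\operatorname{Im}\theta=-\gamma x\operatorname{Im}m$, so wherever the denominators are nonzero,

$$\operatorname{Im}\frac{m}{1+t\theta m}=\frac{1+\gamma xt|m|^2}{|1+t\theta m|^2}\operatorname{Im}m,\qquad \operatorname{Im}\frac1\theta=\frac{\gamma x}{|\theta|^2}\operatorname{Im}m.$$

By (F2), this gives the stated density.

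The last claim follows by the Aronszajn–Donoghue argument (Simon, 2005). By (F2), on $(0,\infty)\setminus\mathcal B$ the measure $k_t$ is carried by $\{1+t\theta m=0\}$, and $\varpi$ is carried by $\{\theta=0\}$. These sets are pairwise disjoint. For $z<0$ we have $m>0$ and $\theta\ge1-\gamma>0$. The transforms of $\varpi$ and of $k_t$ with $t>0$ therefore stay bounded as $z\uparrow0$. Hence only $k_0$ can charge the origin. □

**Lemma 3 (Polynomial approximation).** *Assume Conditions 1–3. Let $E\subset\mathcal B$ be a finite, possibly empty, union of compact intervals, and let $\epsilon>0$. There are $L$ and $c_0,\dots,c_{L-1}\in\mathbb R^{q\times s}$ such that, uniformly over unit $v$,*

$$\Big\|\mathbf 1_{E^c}(\widehat\Sigma)\Big(A_\star-\sum_{j<L}\widehat\Sigma^j\widehat Mc_j\Big)v\Big\|^2\le\int_{\mathcal B\setminus E}v^\top\Delta v\,d\mu+\epsilon+o_p(1).$$

*Proof.* For $c(x)=\sum_jc_jx^j$, the left side converges to

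$$\sum_t\int_{E^c}\|P_t(I-Wc(x))v\|^2\,dk_t+\int_{E^c}\|c(x)v\|^2\,d\varpi. \tag{16}$$

First allow any measurable $c$. On $\mathcal B$, take the minimizer $(W^\top\mathsf QW+\gamma x|\theta|^{-2}I)^{-1}W^\top\mathsf Q$. Condition 3 implies that $P_tW$ has the same range as $P_t$, so some $c^{(t)}$ satisfies $P_tWc^{(t)}=P_t$. Outside $\mathcal B$, take $c=c^{(t)}$ on the set carrying $k_t$, and $c=0$ elsewhere. Then (16) equals $\int_{\mathcal B\setminus E}v^\top\Delta v\,d\mu$.

This choice is pointwise no worse than $c=0$. By dominated convergence, we can set $c=0$ where its norm is large, at a cost of at most $\epsilon/2$. Finally, polynomials are dense in $L^2$ of the compactly supported measure $\varpi+\sum_tk_t$. □

### A.4 Proof of Theorem 2

*Proof.* If $\lim F^\top F$ is singular, then $\delta_v=0$ and the claim is trivial. Otherwise, $\mathsf L$ in (10) is uniformly positive definite and Lipschitz on $J$. Its Schur complement $\delta_v$ and the density $\mu'$ are Lipschitz and bounded below there.

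Let $\mathcal T=d^{-1}\operatorname{tr}\{(I-P)(\delta_v\mathbf 1_J)(\Sigma)\}$, which is bounded. Fix $\epsilon>0$. It suffices to prove that the event

$$\mathcal A=\big\{\|(I-P)Av\|\le\sqrt{\mathcal T}-\epsilon\big\}$$

has probability tending to zero.

*Step 1: spectral windows.* Fix a small $\eta>0$. In this subsection, constants are independent of $\eta$, $\epsilon$ and $d$, and limits are taken with $\eta$ fixed. Cut $J$ into $O(1/\eta)$ disjoint intervals $J_i$ with lengths in $[\eta/2,\eta]$ and midpoints $x_i$. Put $\Pi_i=\mathbf 1_{J_i}(\Sigma)$. Let $S$ equal $\Sigma^{1/2}$ on the range of $\sum_i\Pi_i$, and the identity on its orthogonal complement.

Let $\mathcal V_i$ consist of the vectors in the range of $\Pi_i$ that are orthogonal to the columns of $S^{-1}M$. Its dimension $n_i$ satisfies $n_i/d\to\mu(J_i)$. Let $r_i$ be the projection of $S^{-1}Av$ onto $\mathcal V_i$. By (10),

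$$\|r_i\|^2=\min_c\|\Pi_iS^{-1}A(v-Uc)\|^2\to\mu(J_i)\{\delta_v(x_i)/x_i+O(\eta)\}.$$

For a large constant $\kappa$, the following event therefore has probability tending to one:

$$\mathcal E_1=\big\{n_i\ge1\ \text{ and }\ \big|d\,x_i\|r_i\|^2/n_i-\delta_v(x_i)\big|\le\kappa\eta\ \text{ for all }i\big\}.$$

For small $\eta$, every $r_i$ is nonzero on $\mathcal E_1$.

*Step 2: a move that preserves the observation.* Let $\xi\sim N(0,I_d)$ be independent of $A$, and let $\xi_i$ be its projection onto $\mathcal V_i$. Write $\bar r_i,\bar\xi_i$ for the corresponding unit vectors. Set $w_i=(\bar r_i-\bar\xi_i)/\|\bar r_i-\bar\xi_i\|$, or $w_i=0$ if this is undefined. Define

$$O=I-2\sum_iw_iw_i^\top,\qquad A'=SOS^{-1}A,\qquad \Phi(A,\xi)=(A',O\xi).$$

The orthogonal matrix $O$ exchanges $\bar r_i$ and $\bar\xi_i$ in each window. It fixes $S^{-1}M$, and it acts nontrivially only where $S^{-1}\Sigma S^{-1}$ is the identity. Hence

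$$A'TA'^\top=\Sigma,\qquad A'U=M.$$

So $\Phi$ leaves $P$, $\mathcal T$, each $\mathcal V_i$ and each $\|r_i\|$ unchanged. In particular it preserves $\mathcal E_1$. It sends $w_i$ to $-w_i$, so it is an involution. By Lemma 4, it preserves Lebesgue measure.

*Step 3: comparison of probabilities.* The density of $\omega=(A,\xi)$ is $p(\omega)\propto\exp(-d\|A\|_F^2/2-\|\xi\|^2/2)$. By Lemma 6, after increasing $\kappa$ if necessary, the event

$$\mathcal E_2=\{\|A'\|_F^2-\|A\|_F^2\le2\kappa\eta\}$$

has probability tending to one. On this event, $p(\omega)\le e^{\kappa\eta d}p(\Phi\omega)$. Therefore

$$\mathbb P(\mathcal A\cap\mathcal E_1\cap\mathcal E_2)\le e^{\kappa\eta d}\int_{\mathcal A\cap\mathcal E_1}p(\Phi\omega)\,d\omega=e^{\kappa\eta d}\,\mathbb P(\omega\in\mathcal E_1,\ \Phi\omega\in\mathcal A).$$

By Lemma 7, the right side is at most $2\exp(\kappa\eta d-\epsilon^2d/\kappa_0)$. This tends to zero when $\eta$ is a sufficiently small multiple of $\epsilon^2$. □

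**Lemma 4 (Volume preservation).** *$\Phi$ preserves Lebesgue measure.*

*Proof.* Rotate the concept coordinates so that $T=T_1\oplus0$ with $T_1\succ0$. Write $A=[A_1T_1^{-1/2},A_0]$. This change of variables has constant Jacobian, and $\Sigma=A_1A_1^\top$.

Right multiplication by orthogonal matrices preserves Lebesgue measure in $A_1$ and is transitive on each fiber $\{A_1A_1^\top=\Sigma\}$. Lebesgue measure in $(A_1,A_0,\xi)$ is thus a mixture of measures $\lambda_\Sigma$. Each is the product of the unique right-invariant probability measure on the fiber with Lebesgue measure in $(A_0,\xi)$.

Fix $\Sigma$. Let $\mathcal G$ be the compact group of orthogonal matrices that commute with every $\Pi_i$ and fix $\ker\sum_i\Pi_i$ pointwise. It acts by $g\cdot(A,\xi)=(SgS^{-1}A,g\xi)$. This action preserves the fiber, commutes with right multiplication, and has $|\det(SgS^{-1})|=1$. It therefore preserves $\lambda_\Sigma$.

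By construction, $O(\omega)\in\mathcal G$, $\Phi\omega=O(\omega)\cdot\omega$, and $O(g\cdot\omega)=gO(\omega)g^{-1}$. For $f\ge0$, averaging over Haar measure on $\mathcal G$ gives

$$\int f(\Phi\omega)\,d\lambda_\Sigma=\iint f(\Phi(g\cdot\omega))\,dg\,d\lambda_\Sigma=\iint f(gO(\omega)\cdot\omega)\,dg\,d\lambda_\Sigma.$$

By invariance of Haar measure, the last integral equals $\iint f(g\cdot\omega)\,dg\,d\lambda_\Sigma=\int f\,d\lambda_\Sigma$. □

A direct norm bound gives only $\|A'\|_F^2-\|A\|_F^2=O(1)$, which is too weak. The next lemma supplies the cancellation needed to reach $O(\eta)$.

**Lemma 5 (Two-point formula).** *Put $h(x)=\phi-1-2x\operatorname{Re}m(x)$. There is a bounded matrix function $\Psi$ on $J\times J$ such that, for bounded piecewise continuous $f,g$ vanishing outside $J$,*

$$d^{-1}\operatorname{tr}\{Nf(\Sigma)\}\to\int fh\,d\mu,$$

$$(AF)^\top f(\Sigma)Ng(\Sigma)AF\to\int fgh\,d\Lambda+\iint f(x)g(y)\Psi(x,y)\,dx\,dy.$$

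*Proof.* The first limit follows from (8), (F2), and $\operatorname{Im}\chi(x)=h(x)\operatorname{Im}m(x)$.

For the second, define

$$\mathcal Df(x)=\int y\,\frac{f(x)-f(y)}{x-y}\,d\mu(y).$$

For $f(x)=(x-z)^{-1}$ we have $\mathcal Df=-(1+zm)f$. When $f$ and $g$ are resolvent functions with poles in opposite half-planes, (9) therefore reads

$$(AF)^\top f(\Sigma)Ng(\Sigma)AF\to\int\{(\phi+1)fg+f\,\mathcal Dg+g\,\mathcal Df\}\,d\Lambda. \tag{17}$$

The resolvent functions with poles in one half-plane span a dense subspace of $C^1[0,\bar x]$. Indeed, by analytic continuation, a functional that annihilates them annihilates every polynomial. Both sides of (17) are bounded bilinear maps on $C^1$, the left with probability tending to one. So (17) holds for all $f,g\in C^1$.

Now let $f,g\in C^1$ be supported in a fixed compact neighborhood of $J$ inside $\mathcal B$. For $x$ in that neighborhood,

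$$\mathcal Dg(x)=-\{1+x\operatorname{Re}m(x)\}\,g(x)-\mathrm{p.v.}\!\int\frac{y\mu'(y)g(y)}{x-y}\,dy.$$

Substitute this and the same formula for $f$ into (17). Exchange $x$ and $y$ in one of the two principal-value integrals. With $\ell=\mathsf L\mu'$, this gives the claimed limit with

$$\Psi(x,y)=\frac{x\mu'(x)\ell(y)-y\mu'(y)\ell(x)}{x-y}.$$

The kernel is bounded because $\mu'$ and $\ell$ are Lipschitz on the neighborhood.

Finally, approximate piecewise continuous $f,g$ in $L^2$ by such $C^1$ functions. The left side is stable under this approximation because $\|N\|=O_p(1)$ and $\|(f-\tilde f)(\Sigma)AF\|_F^2\to\int(f-\tilde f)^2\,d\operatorname{tr}\Lambda$. The right side is continuous in $L^2$. □

**Lemma 6 (Cost of the move).** *$\big|\|A'\|_F^2-\|A\|_F^2\big|\le O(\eta)+o_p(1)$.*

*Proof.* Put $\widetilde N=S^{-1}NS^{-1}$ and $h_i=h(x_i)/x_i$. With probability tending to one, every $w_i$ is a unit vector. Let $y_i=w_i^\top\Sigma w_i\in J_i$. Then

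$$\|A'\|_F^2-\|A\|_F^2=\operatorname{tr}\{(OS^2O-S^2)\widetilde N\}=-4\sum_iw_i^\top(\widetilde N-h_i)(\Sigma-y_i)w_i. \tag{18}$$

We could subtract $h_i$ because $w_i^\top(\Sigma-y_i)w_i=0$.

Let $g(x)$ be either $1$ or $(x-x_i)/\eta$, and set $B_i=\Pi_i(\widetilde N-h_i)g(\Sigma)\Pi_i$. We claim that

$$w_i^\top B_iw_i=O(\eta)+o_p(1). \tag{19}$$

Since $x-y_i=\eta\cdot(x-x_i)/\eta+(x_i-y_i)$, the claim makes each of the $O(1/\eta)$ terms in (18) of size $O(\eta^2)+o_p(1)$. That proves the lemma.

Given $A$, the vector $\bar\xi_i$ is uniform on the unit sphere of $\mathcal V_i$, whose dimension tends to infinity. So $\bar r_i^\top\bar\xi_i$, $\bar r_i^\top B_i\bar\xi_i$ and $\bar\xi_i^\top B_i\bar r_i$ are all $o_p(1)$. The space $\mathcal V_i$ has codimension at most $q$ in its window. Lemma 5 therefore gives

$$\bar\xi_i^\top B_i\bar\xi_i=\frac{\operatorname{tr}B_i}{n_i}+o_p(1)\to\frac1{\mu(J_i)}\int_{J_i}\Big(\frac{h(x)}x-h_i\Big)g\,d\mu=O(\eta).$$

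It remains to treat $\bar r_i^\top B_i\bar r_i$. We have $r_i=\Pi_iS^{-1}AFb$ for some random $b\in\mathbb R^{1+q}$. Apply Lemma 5 to the functions $\mathbf 1_{J_i}/x$ and $g\mathbf 1_{J_i}/x$:

$$(AF)^\top S^{-1}B_iS^{-1}AF\to\int_{J_i}\frac gx\Big(\frac{h(x)}x-h_i\Big)\,d\Lambda+O(\eta^2)=O(\eta^2).$$

On the other hand, $(AF)^\top S^{-1}\Pi_iS^{-1}AF\to\int_{J_i}x^{-1}d\Lambda$, whose smallest eigenvalue is at least a constant times $\eta$. The ratio of the two quadratic forms is thus $O(\eta)+o_p(1)$, uniformly in $b$. This proves (19). □

**Lemma 7 (Randomization).** *There is a constant $\kappa_0$ with the following property. If $\eta\le\epsilon^2/\kappa_0$ and $d$ is large, then for every $A\in\mathcal E_1$,*

$$\mathbb P_\xi\{\Phi(A,\xi)\in\mathcal A\}\le2e^{-\epsilon^2d/\kappa_0}.$$

*Proof.* Fix $A\in\mathcal E_1$, which fixes $P$ and $\mathcal T$. Let $P_{\mathcal V_i}$ project onto $\mathcal V_i$. Define

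$$a_0=Av-\sum_iSr_i,\qquad \Theta=\sum_i\frac{\|r_i\|}{\sqrt{n_i}}\,SP_{\mathcal V_i},\qquad \xi^\circ=\sum_i(\sqrt{n_i}-\|\xi_i\|)\,\bar\xi_i.$$

Almost surely,

$$A'v=a_0+\sum_i\|r_i\|\,S\bar\xi_i=a_0+\Theta\xi+\Theta\xi^\circ.$$

On $\mathcal E_1$ we have $\|\Theta\|=O(d^{-1/2})$, with a constant independent of $\eta$. Each $\Pi_i-P_{\mathcal V_i}$ has rank at most $q$. Hence $\Theta\Theta^\top$ differs from $d^{-1}(\delta_v\mathbf 1_J)(\Sigma)$ by $O(\eta)+O(1/(\eta d))$ in trace norm.

The function $\psi(\xi)=\|(I-P)(a_0+\Theta\xi)\|$ is $\|\Theta\|$-Lipschitz. By (F3),

$$(\mathbb E\psi)^2\ge\operatorname{tr}\{(I-P)\Theta\Theta^\top\}-\|\Theta\|^2\ge\mathcal T-O(\eta)-o(1).$$

For large $\kappa_0$ and $d$, it follows that $\mathbb E\psi\ge\sqrt{\mathcal T}-\epsilon/4$. By concentration, $\mathbb P(\psi\le\sqrt{\mathcal T}-\epsilon/2)\le e^{-\epsilon^2d/\kappa_0}$.

The function $\|\xi^\circ\|=\{\sum_i(\sqrt{n_i}-\|\xi_i\|)^2\}^{1/2}$ is $1$-Lipschitz in $\xi$. Each summand has mean at most $2$, so $\mathbb E\|\xi^\circ\|=O(\eta^{-1/2})=o(\sqrt d)$. By concentration again, $\mathbb P(\|\Theta\xi^\circ\|\ge\epsilon/2)\le e^{-\epsilon^2d/\kappa_0}$. Outside these two events, $\|(I-P)A'v\|>\sqrt{\mathcal T}-\epsilon$. □

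### A.5 Proof of Theorem 3

*Proof of (a).* By Condition 4 and (F3), the eigenvalues of $\Sigma=A\Omega A^\top$ are bounded away from zero and infinity with probability tending to one. Given $A$, the matrix $\widehat\Sigma$ is a scaled Wishart matrix with $\gamma<1$, or equals $\Sigma$. So the same bounds hold for $\widehat\Sigma$ and $\widehat\Sigma_X$, and $\widehat M$ is bounded.

Put $\beta=\widehat\Sigma_X^{-1}\widehat M$. Let $\mathcal R(P)$ be the first term of (2), minus its value at $P=I$. We claim that, for a constant $c>0$,

$$P\beta=\beta\ \Longrightarrow\ \mathcal R(P)=0,\qquad\text{and}\qquad \mathcal R(P)\ge c\|(I-P)\beta\|^2. \tag{20}$$

For linear predictors this follows from $\mathcal R(P)=\min_{b=Pb}\|\widehat\Sigma_X^{1/2}(b-\beta\widehat\Sigma_Y)\|_F^2$.

For $n=\infty$ and measurable predictors, write $X=MY+\varepsilon$ with $M=A_\star W$ and $\varepsilon\sim N(0,\Sigma)$. The Bayes predictor $f_\star=\mathbb E(Y\mid X)$ depends only on $M^\top\Sigma^{-1}X$. Since $\Sigma^{-1}M=\beta(I+M^\top\Sigma^{-1}M)$, the first claim in (20) follows.

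For the second, put $\mathsf V=\mathbb E\operatorname{Cov}(Y\mid X)$. Then $\mathbb E(\varepsilon f_\star^\top)=M-M\,\mathbb E(f_\star f_\star^\top)=M\mathsf V$. The Gaussian vector $(I-P)\Sigma^{-1}\varepsilon$ is uncorrelated with $P\varepsilon$, so it is independent of $PX$. For every square-integrable $f(PX)$,

$$(I-P)\Sigma^{-1}M\mathsf V=\mathbb E\big[(I-P)\Sigma^{-1}\varepsilon\,\{f_\star-f(PX)\}^\top\big].$$

By Cauchy–Schwarz, the squared norm of this matrix is at most $\|\Sigma^{-1}\|\,\mathcal R(P)$.

It remains to bound $\mathsf V$ below. For a constant $a>0$ we have $\Sigma\succeq aMM^\top$, so $X$ can be simulated from $Y+N(0,aI)$. Thus $\mathsf V\succeq\mathbb E\operatorname{Cov}\{Y\mid Y+N(0,aI)\}$. This fixed matrix is positive definite, because each posterior is equivalent to the law of $Y$. This proves (20).

Next we construct a competitor. Cut a fixed interval containing the spectrum of $\widehat\Sigma_X$ into $\lfloor u/q\rfloor$ equal pieces. In each spectral subspace, retain the span of the components of $\beta$. Add further vectors, each inside one spectral subspace, until the rank is $u$. The resulting projector satisfies $P\beta=\beta$ and $\|P\widehat\Sigma_X(I-P)\|=O(1/u)$. Its excess risk is zero and its penalty is $O(1/u)$.

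Comparing $\widehat P$ with this competitor and using (20) gives

$$\|(I-\widehat P)\beta\|=o_p(1),\qquad \|(I-\widehat P)\widehat\Sigma_X\widehat P\|=o_p(1).$$

By induction, $\|(I-\widehat P)\widehat\Sigma_X^j\beta\|=o_p(1)$ for every fixed $j$. Since $\widehat\Sigma=\widehat\Sigma_X-\widehat M\widehat\Sigma_Y\widehat M^\top$, each $\widehat\Sigma^j\widehat M$ is a combination of these matrices with $O_p(1)$ coefficients. So $(I-\widehat P)\widehat\Sigma^j\widehat M=o_p(1)$. Lemma 3 with $E=\varnothing$ now gives

$$\|(I-\widehat P)A_\star v\|^2\le1-v^\top\mathsf Rv+\epsilon+o_p(1)$$

for every $\epsilon>0$. □

*Proof of (b).* The coefficients in (6) are polynomials in $d/n$ and the spectral moments of $\widehat\Sigma$. By Lemma 2, they converge to $p_j(t)=\int x^jdk_t$ and $\pi_j=\int x^jd\varpi$. Equation (13) gives

$$\widehat M^\top\widehat\Sigma^jA_\star\to W^\top p_j(\Omega_\star),\qquad \widehat M^\top\widehat\Sigma^j\widehat M\to W^\top p_j(\Omega_\star)W+\pi_jI_q.$$

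The system defining $\widehat{\mathcal W}$ is triangular with unit diagonal. Hence $\widehat{\mathcal W}[p]\to W^\top p(\Omega_\star)W$ for every polynomial $p$, and $\mathbf G=\mathbf M^\top A_\star\mathbf W+o_p(1)$.

The limit of $\mathbf M^\top\mathbf M$ is positive definite, because $W^\top\mathsf QW\succ0$ on the nonempty open set $\mathcal B$. Let $P_{\mathbf M}$ project onto the range of $\mathbf M$. Then

$$\mathbf M(\mathbf M^\top\mathbf M)^{-1}\mathbf G=P_{\mathbf M}A_\star\mathbf W+o_p(1).$$

The leading term has rank at most $s$, so $(I-\widehat P_L)P_{\mathbf M}A_\star\mathbf W=o_p(1)$. By Condition 3, $\mathbf W$ has a right inverse. Therefore

$$\|(I-\widehat P_L)A_\star v\|\le\|(I-P_{\mathbf M})A_\star v\|+o_p(1).$$

Lemma 3 with $E=\varnothing$ completes the proof. □

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Equation (3) becomes $xm^2+(x+1-\phi)m+1=0$. On $\mathcal B$, this gives $|m|^2=1/x$ and $2\operatorname{Re}m=(\phi-1-x)/x$. Hence

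$$(\mathsf Q^{-1})_{22}=1+2\operatorname{Re}m+(1+\rho^2)|m|^2=\frac{\phi+\rho^2}{x}.$$

We have $\Delta e_1=0$, and the Schur complement formula gives $\Delta_{22}=x/(\phi+\rho^2)$. Integrate, using $\int x\,d\mu=\phi$. □

*Proof of Proposition 2.* (a) On $\mathcal B$ we have $\mathsf Q\succ0$. So $\Delta\succeq0$ has rank at least $s-q$, and $\delta>0$. Under Condition 4, $\widehat\Sigma$ is bounded below, so $\mu(\mathcal B)=1$. Apply Theorem 1(a) along subsequences on which $u/d$ converges.

(b) Expanding $m/(1+tm)$ at infinity gives

$$\int(x-t)^2dk_t=\int x^2d\mu=\phi\int y^2dH(y)+\phi^2\Big(\int y\,dH(y)\Big)^2.$$

Choose a Lipschitz function $c$, independent of $\phi$, with $c(t)=c^{(t)}$ at each eigenvalue of $\Omega_\star$. With this $c$ and $E=\varnothing$, expression (16) is $O(\phi)$. It is also an upper bound for $\int_{\mathcal B}v^\top\Delta v\,d\mu$.

(c) Divide (3) by $m$ and take imaginary parts. This gives

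$$\phi\int\frac{t^2|m|^2}{|1+tm|^2}\,dH\le1\quad\text{on }\mathbb C^+,\text{ with equality on }\mathcal B.$$

It follows that $|m|\le1/(\sigma-\tau)$ everywhere and $|m|\ge1/(\sigma+\tau)$ on $\mathcal B$. Put $r=\tau/(\sigma-\tau)\le1/2$.

For $t\in[0,\tau]$ we have $|1+tm|\ge1/2$, so the transform of the probability measure $k_t$ is bounded. By (F2), $k_t$ is carried by $\mathcal B$. Since $\mu$ does not depend on $\Omega_\star$, any such $t$ can serve as an eigenvalue. Thus

$$\int_{\mathcal B}|1+tm|^{-2}\,d\mu=1,\qquad 0\le t\le\tau. \tag{21}$$

When $\gamma=0$, $\Delta$ depends on $W$ only through its span, so take $W^\top W=I$. By (21),

$$\mathsf R=\int_{\mathcal B}\mathsf QW(W^\top\mathsf QW)^{-1}W^\top\mathsf Q\,d\mu.$$

Write $-m=|m|e^{\mathrm i\vartheta}$, and let $u_l=\sin\{(l+1)\vartheta\}/\sin\vartheta$. The Chebyshev generating function gives $\mathsf Q=\sum_{l\ge0}|m|^lu_l\Omega_\star^l$, with $|u_l|\le l+1$. Therefore

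$$\|\Pi_{\ge j}\mathsf QW\|\le\sum_{l\ge j}(l+1)r^l\le4(j+1)r^j,\qquad \|(W^\top\mathsf QW)^{-1}\|\le(1+r)^2\le\frac94.$$

The integrand has rank $q$, so the trace bound follows.

For the asymptotic formula, note that $\sigma|m|=1+O(1/\sigma)$ uniformly on $\mathcal B$. Hence $W^\top\mathsf QW=I+O(1/\sigma)$ and

$$W^\top\mathsf Qv=\sigma^{-j}\{u_jW^\top\Omega_\star^jv+O(1/\sigma)\}.$$

Comparing powers of $t$ in (21) gives $\int|m|^lu_l\,d\mu=0$ for $l\ge1$. So $\int u_l\,d\mu=O(1/\sigma)$ for each fixed $l\ge1$. The identity $u_j^2=u_0+u_2+\dots+u_{2j}$ then gives $\int u_j^2\,d\mu=1+O(1/\sigma)$. Substituting into the formula for $\mathsf R$ completes the proof. □
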